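# Synthetic Gradients Can Be Exponentially Faster than Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Gradients (SGs) let a layer learn from a predicted error gradient, and are usually judged by how little they lose relative to backpropagation. Czarnecki et al. (2017) noticed that very deep networks can train faster with a linear SG module. In this paper we prove that the gain can be exponential. We study fully connected tanh networks of depth $N$ and polynomial width with Gaussian weights, either with gain above one, or with any gain and noisy units. We show that bootstrapped linear modules recover the mean error gradient at every layer, to vanishing relative error, from polynomially many examples. Backpropagation needs exponentially many at the first layer. We then turn this into a separation in learning. With the same network, noisy optimiser and hyperparameters, SGs learn a halfspace in $O(N)$ steps, while backpropagation stays at chance for $e^{\Omega(N)}$ steps. Per-example clipping, per-example normalisation and layer-wise learning rates do not remove the obstruction.

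## 1 Introduction

Backpropagation gives each layer of a network the exact derivative of the loss on each example. The price is locking, since a layer must wait for all the layers above it. Decoupled Neural Interfaces (DNIs) remove this wait by attaching small modules which predict the derivative from local information (Jaderberg et al., 2017).

It is natural to regard the error of these predictions as a cost. The convergence results of Czarnecki et al. (2017) take this view, and apply when the modules come to track the true gradient. Yet their experiments on 20- and 50-layer networks show a linear module apparently outpacing backpropagation, which they tentatively attribute to smoothing of the loss. They leave the analysis of non-linear networks open. More recently, Zhang et al. (2026) proved that SGs can reduce the error of a gradient estimate, by an arbitrarily large factor in a tabular network of specialised experts. That result concerns a single estimate on a purpose-built graph.

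We work with ordinary deep networks and ask three questions. **What does a linear module learn when it cannot represent the gradient?** In Section 3 we show that it learns the mean gradient to high relative accuracy, although this mean is exponentially smaller than the gradient of a typical example. **Can backpropagation be tuned to use the same signal?** In Section 4 we show that a broad class of noisy optimisers cannot. **Does the difference decide whether the network learns?** The same section shows that it does, which is our main result.

In Section 5 we relate the mechanism to other local learning signals.

## 2 DNI with linear modules

Let $\phi=\tanh$. An input $x$ on the unit sphere of $\mathbb R^d$ passes through $N$ layers of width $m\ge d$:
$$h_0=x,\qquad z_l=W_lh_{l-1}+s\xi_l,\qquad h_l=\phi(z_l)/\sqrt m,\qquad f=\langle b,h_N\rangle .$$
The readout $b$ is drawn uniformly from $\{\pm m^{-1/2}\}^m$ and is not trained. The vectors $\xi_l$ are standard Gaussian and fresh for each example, and $s=0$ gives a deterministic network. Labels are $y=\pm1$ and the loss is $L=|y-f|=1-yf$.

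With $D_l=\operatorname{diag}\phi'(z_l)$, backpropagation computes
$$u_N=b,\qquad \delta_l=D_lu_l,\qquad u_{l-1}=W_l^\top\delta_l/\sqrt m .$$
Thus $\partial L/\partial h_l=-yu_l$ and $\partial L/\partial W_l=-y\delta_lh_{l-1}^\top/\sqrt m$.

A DNI replaces $\partial L/\partial h_l$ by $\mathrm{SG}_l(h_l,y)=A_lh_l+B_ly$. Its *synthetic weight gradient* is $D_l\,\mathrm{SG}_l(h_l,y)\,h_{l-1}^\top/\sqrt m$. The top layer uses the true signal, so $A_N=0$ and $B_N=-b$.

### Assumptions and notation

A layer has *gain* $\sigma$ if its weights are independent $\mathcal N(0,\sigma^2)$. In our scaling this is the usual initialisation with variance $\sigma^2/\text{fan-in}$. A gain is *admissible* if $s>0$ and $\sigma>0$, or if $s=0$ and $\sigma>1$. The second case is the chaotic phase of Poole et al. (2016).

We fix $s$ and a compact interval $\mathcal I=[\sigma_-,\sigma_+]$ of admissible gains. Positive constants $c,C$ depend only on these and may change between lines. We always take $N$ sufficiently large. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The classification error $\mathrm{err}(W)$ counts ties as one half.

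In the *halfspace task*, $x$ is uniform on the sphere and $y=\operatorname{sign}\langle w^*,x\rangle$ for an unknown unit vector $w^*$.

### Training the modules

The modules at layers $l<N$ start at zero and use the usual bootstrapped targets
$$t_l=W_{l+1}^\top D_{l+1}\,\mathrm{SG}_{l+1}(h_{l+1},y)/\sqrt m .$$
On a fresh batch of $n$ examples, all of them simultaneously take one gradient step on their squared error:
$$(A_l,B_l)\leftarrow(A_l,B_l)-\frac1n\sum_{i=1}^n\big(\mathrm{SG}_l(h_{l,i},y_i)-t_{l,i}\big)\,(h_{l,i}^\top,\;y_i).\tag{1}$$
The *warm-up* consists of $N$ such steps with the network weights held fixed. No step backpropagates through more than one layer.

## 3 Mean gradients

In a deep random network the gradients of different examples are nearly uncorrelated, an effect known as shattering (Balduzzi et al., 2017). Backpropagation multiplies $N$ random Jacobians and then averages, so its relative variance compounds with depth. Linear modules average after every factor, much as temporal-difference methods pool data across trajectories (Cheikhi & Russo, 2023).

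A product of averages need not resemble the average of a product. Here the factors are dependent, and the quantity of interest is exponentially smaller than its fluctuations. Nevertheless the two agree.

**Theorem 1.** *Consider the halfspace task, with all layers at gain $\sigma\in\mathcal I$. Let $d\ge N^{18}$ and $m,n\ge d^2$, with $m,n$ bounded by a fixed polynomial in $N$. With probability $1-o(1)$ the following hold after the warm-up. Expectations are over examples, with the weights fixed.*

*(a) For every layer $l$, label $y$ and $|h|\le1$,*
$$\big|\mathrm{SG}_l(h,y)-\mathbb E[\partial L/\partial h_l\mid y]\big|\le N^{-1}\,\big|\mathbb E[\partial L/\partial h_l\mid y]\big| .$$

*(b) Let $\Gamma=\mathbb E[\partial L/\partial W_1]$. The average $\hat\Gamma$ of the first layer's synthetic weight gradient over a fresh batch satisfies $\|\hat\Gamma-\Gamma\|_F\le\|\Gamma\|_F/N$.*

*(c) For every $n'$, the average of $\partial L/\partial W_1$ over $n'$ fresh examples has mean squared error at least $e^{cN}\|\Gamma\|_F^2/n'$.*

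*Proof.* We compare both the modules and the true mean with one explicit product of Gaussian matrices. The full proof is in Supplementary Materials Section B. ∎

At the first layer, the module's output is exponentially shorter than the gradient of a typical example. As a predictor of that gradient it is therefore almost no better than zero, and it lies far outside the tracking regime of Czarnecki et al. (2017). What it retains is the part that survives averaging over the data.

## 4 Learning dynamics

A better estimate at initialisation does not by itself imply faster learning. We now compare whole training runs, using optimisers of the form
$$W_l^{t+1}=(1-\gamma)W_l^t-\eta_l^t\Big(\frac1n\sum_{i=1}^n\Psi_l(g^t_{l,i})+\tau\,\Xi_l^t\Big).\tag{2}$$
Here $g_{l,i}^t$ is the true or synthetic weight gradient of a fresh example, and $\Xi_l^t$ has independent standard Gaussian entries. The weight decay is $\gamma\in[0,1/2]$ and the learning rates $\eta_l^t\ge0$ are deterministic.

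Each $\Psi_l$ is a fixed odd measurable map with $\|\Psi_l\|_F\le1$. Up to a scale absorbed in the learning rate, this includes clipping at any threshold, normalising, and taking signs. We allow $n=\infty$, meaning the population average.

Call the optimiser *stable* if, when run with $\Psi_l=0$, it keeps the gain of every layer in $\mathcal I$. This only asks that noise and weight decay do not by themselves move the network out of the admissible range.

### Backpropagation

Mean field theory predicts that chaos or noise limits trainable depth (Schoenholz et al., 2017), and Parmas et al. (2018) argued that clipping cannot repair chaotic gradients. Das et al. (2019) proved exponential decorrelation of the outputs of random sign networks. We need such a statement for arbitrary odd functions of the gradient.

Call a data distribution *spread* if two independent inputs satisfy $\Pr(|\langle x,x'\rangle|>1/2)\le e^{-N/10}$. Uniform inputs are spread when $d\ge N$.

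**Proposition 1.** *Let the layers be independent with gains in $\mathcal I$, and let $N\le m\le e^{cN}$. Let the data distribution be arbitrary if $s>0$, and spread if $s=0$. Then for every $l$,*
$$\mathbb E_W\big\|\mathbb E_{x,y,\xi}\Psi_l(\partial L/\partial W_l)\big\|_F^2\le e^{-cN},\qquad \mathbb E_W\big(1-2\,\mathrm{err}(W)\big)^2\le e^{-cN}.$$

*Proof.* The forward and backward passes of two examples form Markov chains, and each forgets the relative sign of the examples at a rate independent of the width. Details are in Section B. ∎

To extend this along a trajectory we compare training with pure noise, following Abbe & Sandon (2020) and Abbe et al. (2025).

**Theorem 2.** *In the setting of Proposition 1, run a stable optimiser (2) on true gradients for $T\le e^{cN}$ steps. Let $T_0=\min(T,\lceil5N/\gamma\rceil)$, with $T_0=T$ if $\gamma=0$. Suppose that $\tau\ge e^{-cN}$ and $n\tau^2\ge CN\sqrt{T_0}$. Then with probability at least $1-e^{-cN}$,*
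$$|\mathrm{err}(W^t)-1/2|\le e^{-cN}\qquad\text{for all }t\le T.$$

*Proof.* We bound the second moment of the likelihood ratio over the last $T_0$ steps. Weight decay erases the earlier ones. Details are in Section B. ∎

Every batch size is covered, with a matching noise level. For population gradients, exponentially small noise suffices.

### Convergence with synthetic gradients

Let $\Psi^{\rm row}$ rescale each non-zero row of a matrix to length $m^{-1/2}$, so that each unit normalises its own gradient. Our main result uses this map, with constant hyperparameters shared by all layers.

**Theorem 3.** *Consider the halfspace task, with all layers initialised at gain $\sigma\in\mathcal I$. Let $d\ge N^{18}$ and $m\ge d^2$, with $m$ bounded by a fixed polynomial in $N$. Take any $\gamma\in[1/m,1/2]$, and update all layers at every step by (2) with*
$$\Psi_l=\Psi^{\rm row},\qquad \eta=\gamma m^2,\qquad \tau=\sigma\sqrt{2\gamma-\gamma^2}/\eta,\qquad n=m^5 .$$
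*With probability $1-o(1)$:*

*(a) With true gradients, $\mathrm{err}(W^t)\ge1/2-e^{-cN}$ for all $t\le e^{cN}$.*

*(b) With synthetic gradients, from modules that are warmed up and then held fixed, $\mathrm{err}(W^t)\le C/N$ for all $N\lceil3/\gamma\rceil\le t\le e^{cN}$.*

*Proof.* Part (a) is a case of Theorem 2. For (b), almost every unit receives a signal whose sign depends only on the label. Once one layer separates the classes, the next does so within $\lceil3/\gamma\rceil$ steps. Details are in Section B. ∎

For constant $\gamma$, the SG run takes $O(N)$ steps including the warm-up. Since $\Psi^{\rm row}$ ignores positive scalings, part (a) also holds for the squared and logistic losses.

## 5 SG and other local signals

A module that predicted every example's gradient exactly would reproduce backpropagation, and would fail by Theorem 3(a). The linear module succeeds because it discards the part of the gradient that varies between examples of one class. This gives a precise form to the smoothing suggested by Czarnecki et al. (2017), although their experiments use batch-normalised networks which we do not analyse.

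After the warm-up, a module is close to a fixed projection of the label. This is the signal used by Direct Random Target Projection (Frenkel et al., 2021), a relative of Direct Feedback Alignment (Nøkland, 2016). The proof of Theorem 3(b) uses only consistency of signs across examples, so it also applies to fixed projections with no zero entries. Theorem 1 adds that an SG module arrives at such a signal by regression, and that the projection it selects is the true mean gradient.

## 6 Conclusions

We have shown that replacing true gradients by linear predictions can change the cost of training from exponential to polynomial. Firstly, bootstrapped modules recover mean gradients that backpropagation cannot estimate from polynomially many examples. Secondly, noisy training on true gradients stays at chance, whatever odd bounded transformation is applied to each layer's per-example gradient. Finally, one such optimiser learns in a number of steps linear in the depth when given synthetic gradients.

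The polynomial exponents are large and have not been optimised. The training lower bound, unlike Theorem 1, needs noise in the updates. It does not cover history-dependent methods such as Adam, or deterministic networks at gain one. Our convergence proof holds the modules fixed after their warm-up, and training them throughout remains open.

# Supplementary Materials

We use the Hoeffding, Bernstein, bounded-difference and Gaussian concentration inequalities, and standard norm bounds for random matrices. We also use two classical facts:

- *Association.* An increasing and a decreasing function of one random variable have non-positive covariance.
- *Bretagnolle–Huber.* Two laws at Kullback–Leibler (KL) divergence at most $K$ can be coupled to agree with probability at least $e^{-K}/2$.

We write $\mathbb E_q$ for expectation over a scalar $z\sim\mathcal N(0,q)$.

## A Two examples in one network

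### The forward pass

Send inputs $x,x'$, with independent unit noise, through one network with gains $\sigma_l\in\mathcal I$. Primes on network quantities refer to the second example. Form the two-column matrices $H_l=(h_l,h_l')$ and $Z_l=(z_l,z_l')$. Given the lower layers, the rows of $Z_l$ are independent $\mathcal N(0,Q_l)$, where
$$Q_l=\sigma_l^2H_{l-1}^\top H_{l-1}+s^2I .$$
We set $\sigma_{N+1}=\sigma_N$. Write $\rho(Q)$ for the correlation of $Q$. Let $\mathcal Q$ be the compact convex set of covariances with diagonal entries in $[q_-,q_+]$ and $|\rho|\le\rho_+$, where $q_+=\sigma_+^2+s^2$ and:

- If $s>0$, we take $q_-=s^2$ and $\rho_+=\sigma_+^2/q_+$. Then every $Q_l$ lies in $\mathcal Q$.
- If $s=0$, we take $\rho_+=1/2$ and $q_-\in(0,1)$ with $\sigma_-^2\mathbb E_{q_-}\phi^2>q_-$, which is possible as $\sigma_->1$. Then $Q_1\in\mathcal Q$ whenever $|\langle x,x'\rangle|\le1/2$.

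Let $G_l=Z_lQ_l^{-1/2}$, and let $P_l$ be the orthogonal projection onto the span of $h_l,h'_l$.

**Lemma 1.** *There is a constant $\theta<1$ with the following property. Condition on the layers below $l$, and suppose $Q_l\in\mathcal Q$. The mean $\bar Q$ of $Q_{l+1}$ lies in $\mathcal Q$, and $|\rho(\bar Q)|\le\theta|\rho(Q_l)|$. With probability $1-Ce^{-cm}$, we have $Q_{l+1}\in\mathcal Q$ and layer $l$ is "good", meaning (with the index $l$ dropped):*

*(i) $\|D\|_F,\|D'\|_F\ge c\sqrt m$ and $\|G\|\le2\sqrt m$.*

*(ii) $\operatorname{tr}DD'\le\theta\|D\|_F\|D'\|_F$.*

*(iii) $\|PDG\|\le\theta\|D\|_F$, and both singular values of $(I-P)DG$ are at least $c\sqrt m$. The same holds for $D'$.*

*Proof.* Let $(z,z')\sim\mathcal N(0,Q_l)$. Let $a_k,a_k'$ be the Hermite coefficients of $\phi(z),\phi(z')$, normalised to have unit sums of squares. Only odd $k$ occur, and $a_1^2,a_1'^2\le1-c$ by compactness. The correlation of $\phi(z)$ and $\phi(z')$ is $\sum_k a_ka_k'\rho^k$, of modulus at most $|\rho|(1-c(1-\rho_+^2))$. Adding $s^2I$ can only reduce it. The claims about $\bar Q$ and $Q_{l+1}$ now follow from the choice of $\mathcal Q$, monotonicity of $q\mapsto\mathbb E_q\phi^2$, and Hoeffding's inequality.

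Conditions (i)–(iii) concern finitely many empirical averages of sub-exponential variables. By Bernstein's inequality and compactness, it suffices to check their population versions with strict inequalities. Condition (i) is clear. Condition (ii) is the strict Cauchy–Schwarz inequality, since $\phi'(z)$ and $\phi'(z')$ are not proportional.

For (iii), let $\ell$ be a unit-variance linear combination of $z,z'$. Writing $\ell$ as a multiple of $z$ plus an independent Gaussian, association gives $\mathbb E[\phi'(z)^2\ell^2]\le\mathbb E\phi'(z)^2$. The four functions $\phi(z),\phi(z'),z\phi'(z),z'\phi'(z)$ are linearly independent, as one sees by first letting $z\to\infty$. Hence $\phi'(z)\ell$ has $L^2$ distance at least $c$ from the span of the first two. This gives the singular value bound, and Pythagoras gives the other. ∎

### The backward pass

We use Gaussian conditioning, as in Bolthausen (2014). Given the inputs and all the $Z_l$, the weight matrices are independent, and Gaussian regression gives
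$$W_l=\sigma_l\big(G_lE_l^\top+\tilde W_l\Pi_l\big),\qquad E_l=\sigma_lH_{l-1}Q_l^{-1/2},\qquad \Pi_l=(I-E_lE_l^\top)^{1/2}.\tag{3}$$
The $\tilde W_l$ are independent standard Gaussian matrices. Note that $\|E_l\|\le1$ and $\|\Pi_l\|\le1$, and that $\Pi_l$ fixes every vector orthogonal to $h_{l-1},h_{l-1}'$.

Under this conditioning, $(\delta_l,\delta'_l)$ is a Markov chain running down the layers. Given its state at layer $l+1$, let $r$ be the cosine between the two vectors. Put $a=G_{l+1}^\top\delta_{l+1}/|\delta_{l+1}|$, and define $a'$ likewise. Then
$$\delta_l=\frac{\sigma_{l+1}|\delta_{l+1}|}{\sqrt m}\,D_lw,\qquad w=E_{l+1}a+\Pi_{l+1}g,\tag{4}$$
and likewise with primes. The pairs $(g_j,g_j')$ are independent, with standard Gaussian marginals and correlation $r$.

The function $|D_lw|$ is 1-Lipschitz in $g$, and its second moment is at least $\|D_l\|_F^2-2$. So if layer $l$ is good, then for each fixed $\vartheta>0$,
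$$|D_lw|\ge(1-\vartheta)\|D_l\|_F\quad\text{with probability at least }1-e^{-c(\vartheta)m}.\tag{5}$$

## B Proofs

### Proof of Theorem 1

Put $q_1=\sigma^2+s^2$, $q_{l+1}=\sigma^2\mathbb E_{q_l}\phi^2+s^2$ and $\kappa_l=\mathbb E_{q_l}\phi'$. Then $q_l\in[q_-,q_+]$ and $c\le\kappa_l\le1$. Define
$$J_l=\kappa_lW_l^\top/\sqrt m,\qquad \beta_l=J_{l+1}\cdots J_N\,b,\qquad \lambda_l=\prod_{k>l}\sigma\kappa_k,\qquad \epsilon=N/\sqrt d\le N^{-8}.$$

**Step 1: typical pairs.** Take two independent examples. Call the pair *typical* if $|\langle x,x'\rangle|\le\epsilon$, every layer is good, and the empirical averages over units used below are within $N/\sqrt m$ of their conditional means. There are boundedly many such averages per layer. This event depends only on the inputs and the $Z_l$, and has probability at least $1-e^{-cN^2}$.

The map $q\mapsto\sigma^2\mathbb E_q\phi^2+s^2$ is non-expansive in $\log q$, because $0\le z\phi\phi'\le\phi^2$. By Lemma 1, the mean map does not increase $|\rho|$. So errors at most add across layers, to a total of $CN^2/\sqrt m\le C\epsilon^2$. For a typical pair, $Q_l$ therefore has diagonal entries $q_l+O(\epsilon^2)$ and off-diagonal entry $O(\epsilon)$.

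We claim that for $\Delta\in\{D_l,\kappa_lI\}$ and $\Delta'\in\{D_l',\kappa_lI\}$,
$$\operatorname{tr}(\Delta\Delta')=m\kappa_l^2(1+O(\epsilon^2)),\qquad \|P_l\Delta G_l\|,\ \|P_l\Delta'G_l\|\le\kappa_l\sqrt m\,(1+C\epsilon).\tag{6}$$
The first statement holds because $\phi'$ is even, so its Hermite expansion gives $|\operatorname{Cov}(\phi'(z),\phi'(z'))|\le\rho^2$.

The second is immediate for $\kappa_lI$. For $D_l$, the relevant expectations are Lipschitz in $Q_l$, so we evaluate them at $Q_l=qI$ with $q=q_l$. In the basis of normalised columns of $H_l$, the population version of $P_lD_lG_l/\sqrt m$ is diagonal, with entries
$$\frac{\mathbb E_q[z\phi\phi']}{(q\,\mathbb E_q\phi^2)^{1/2}},\qquad \frac{\kappa_l\,\mathbb E_q[z\phi]}{(q\,\mathbb E_q\phi^2)^{1/2}} .$$
The second entry is at most $\kappa_l$ by Cauchy–Schwarz. So is the first, since association gives $\mathbb E_q[z^2\phi']\le q\kappa_l$ and $\mathbb E_q[\phi^2\phi']\le\kappa_l\mathbb E_q\phi^2$. The case of $D'_l$ is symmetric.

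**Step 2: products.** With probability $1-o(1)$, for all $1\le l<k\le N$,
$$\|W_k\|\le3\sigma\sqrt m,\qquad |\beta_l|=(1+o(1))\lambda_l,\qquad \|J_{l+1}\cdots J_k\|\le C\sqrt N\,\lambda_l/\lambda_k .\tag{7}$$
The first bound is standard. The second holds because $|\beta_l|^2/\lambda_l^2$ is a product of at most $N$ independent $\chi_m^2/m$ variables.

For the third, let $M$ be a product of at most $N$ independent square matrices with $\mathcal N(0,1/m)$ entries, and let $g$ be a standard Gaussian vector. Then $|Mg|^2/m$ is a product of at most $N+1$ independent $\chi_m^2/m$ variables, each with $p$-th moment at most $e^{p^2/m}$. Keeping only the top singular direction of $M$ gives
$$(p/e)^p\,\mathbb E\|M\|^{2p}\le\mathbb E|Mg|^{2p}\le m^pe^{(N+1)p^2/m}.$$
With $p=\lfloor m/N\rfloor$ we get $\mathbb E\|M\|^{2p}\le(CN)^p$. Markov's inequality and a union bound give (7).

**Step 3: the modules.** With probability $1-o(1)$, all pairs in all warm-up batches are typical. Bounding the row sums of a batch's Gram matrix then shows that $\hat\Sigma_l=\frac1n\sum_ih_{l,i}h_{l,i}^\top$ has norm at most $C\epsilon$.

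Condition on inputs to layer $l$ that satisfy these Gram matrix estimates. Each diagonal entry of $\frac1n\sum_iD_{l,i}$ has mean $\kappa_l+O(\epsilon^2)$. It is also $C\sqrt\epsilon$-Lipschitz in that layer's Gaussian weights and noise. Hence, with probability $1-o(1)$, all layers and batches satisfy
$$\Big\|\frac1n\sum_iD_{l,i}-\kappa_lI\Big\|\le CN^{-3}.$$

We show by induction on the step that $|B_l|+\|A_l\|_F\le2\lambda_l$ for all $l$. While this holds, the residuals in (1) have length at most $C\lambda_l$. For any vectors $e_i$,
$$\Big\|\frac1n\sum_ie_ih_{l,i}^\top\Big\|_F\le\max_i|e_i|\;\|\hat\Sigma_l\|^{1/2}.\tag{8}$$
Thus $\|A_l\|_F\le CN\sqrt\epsilon\,\lambda_l\le CN^{-3}\lambda_l$. Since $y_i^2=1$, the update of $B_l$ reads
$$B_l^{\rm new}=\frac1n\sum_iy_i(t_{l,i}-A_lh_{l,i})=J_{l+1}B_{l+1}+O(N^{-3}\lambda_l).$$
Unroll this recursion and apply (7) to each of its at most $N$ error terms. After $t$ steps,
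$$B_l=-\beta_l\,\mathbf 1\{t\ge N-l\}+O(N^{-3/2}\lambda_l).$$
This closes the induction. At the end of the warm-up,
$$|B_l+\beta_l|+\|A_l\|_F\le CN^{-3/2}\lambda_l.\tag{9}$$

**Step 4: the true mean.** Condition on the forward pass of a typical pair. Choose a sequence $p\in\{u,\beta\}$ and a sequence $p'\in\{u',\beta\}$. Then $p_{l-1}=W_l^\top\Delta p_l/\sqrt m$, and likewise for $p'$, with $\Delta,\Delta'$ as in (6).

Let $M_l$ be the conditional mean of $p_lp_l'^\top$, averaging also over $b$. Then $M_N=I/m$. By (3), with $Y=\Delta M_l\Delta'$,
$$M_{l-1}=\frac{\sigma^2}m\Big(E_lG_l^\top YG_lE_l^\top+\operatorname{tr}(Y)\,(I-E_lE_l^\top)\Big).$$
By induction, $M_l=(\alpha_lI+R_l)/m$ with $R_l=P_lR_lP_l$, where $\alpha_N=1$, $R_N=0$ and $\alpha_{l-1}=\sigma^2\operatorname{tr}Y$. Using (6) and $\operatorname{rank}R_l\le2$,
$$\alpha_{l-1}=\sigma^2\kappa_l^2\big[(1+O(\epsilon^2))\alpha_l+O(\|R_l\|/m)\big],$$
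$$\|R_{l-1}\|\le\sigma^2\kappa_l^2\big[(1+C\epsilon)\|R_l\|+C|\alpha_l|\big].$$
It follows that $\|R_l\|\le CN\lambda_l^2$ and $\alpha_l=(1+O(N\epsilon^2))\lambda_l^2$, for all four choices of $(p,p')$.

The leading terms cancel when we expand $(u_l-\beta_l)(u'_l-\beta_l)^\top$. So for any matrix $F$ determined by the forward pass, with $\|F\|\le1$,
$$\big|\mathbb E\big[\langle u_l-\beta_l,\,F(u_l'-\beta_l)\rangle\mid\text{forward pass}\big]\big|\le CN\epsilon^2\lambda_l^2.\tag{10}$$
Atypical pairs are negligible when we average (10). Indeed, $|u_l|$ and $|\beta_l|$ are at most $\prod_{k>l}\|W_k\|/\sqrt m$, which has fourth moment at most $C^N$. By Cauchy–Schwarz these pairs contribute at most $C^Ne^{-cN^2}$, whereas $\lambda_l\ge e^{-CN}$.

**Step 5: conclusion.** Let $\bar u_l=\mathbb E_{x,\xi}u_l$. Negating $(x,\xi)$ flips $y$ and preserves $u_l$, so $\mathbb E[\partial L/\partial h_l\mid y]=-y\bar u_l$. Averaging (10) with $F=I$ gives $\mathbb E|\bar u_l-\beta_l|^2\le CN^{-15}\lambda_l^2$. Part (a) follows from Markov's inequality, a union bound, (7) and (9).

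For (b), let $U=\mathbb E_{x,\xi}[yD_1\beta_1x^\top]$. With probability $1-o(1)$, every row of $W_1$ has length at most $2\sigma\sqrt d$. For each unit $j$, the events $|\langle w^*,x\rangle|\ge c/\sqrt d$ and $|z_{1,j}|\le C$ then each have probability at least $3/4$. Since $Uw^*=\mathbb E[|\langle w^*,x\rangle|D_1]\beta_1$, we obtain
$$\|U\|_F\ge c\lambda_1/\sqrt d .$$
Applying (10) with $F=D_1D_1'$ gives
$$\mathbb E\|\sqrt m\,\Gamma+U\|_F^2=\mathbb E\big[yy'\langle x,x'\rangle\langle u_1-\beta_1,D_1D_1'(u_1'-\beta_1)\rangle\big]\le CN\epsilon^3\lambda_1^2\le CN^{-5}\lambda_1^2/d .$$
On the other hand, (9) shows that $-\sqrt m\,\hat\Gamma=\frac1n\sum_iy_iD_{1,i}(\beta_1+e_i)x_i^\top$ with $|e_i|\le CN^{-3/2}\lambda_1$. The terms with $\beta_1$ estimate $U$ with root mean square error at most $|\beta_1|/\sqrt n\le2\lambda_1/d$. Since $n\ge d^2$, we have $\|\hat\Sigma_0\|\le2/d$ with probability $1-o(1)$. By (8), the terms with $e_i$ then contribute at most $CN^{-3/2}\lambda_1/\sqrt d$.

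By Markov's inequality, both $\Gamma$ and $\hat\Gamma$ equal $-U/\sqrt m$ up to relative error $O(N^{-3/2})$, with probability $1-o(1)$. This proves (b).

For (c), compactness gives $\mathbb E_{q_l}\phi'^2\ge(1+c)\kappa_l^2$. So a typical pair has $\|D_l\|_F\ge(1+c)\kappa_l\sqrt m$, after decreasing $c$. By (4) and (5) with small $\vartheta$, we get $|\delta_1|\ge e^{cN}\lambda_1$ with probability $1-e^{-cN^2}$ over the weights and the example.

For all but $o(1)$ of the weights, this holds for at least half of the examples. Then $\mathbb E\|\partial L/\partial W_1\|_F^2\ge e^{2cN}\lambda_1^2/(2m)$, while $\|\Gamma\|_F^2\le C\lambda_1^2/m$. The mean squared error of an average is the variance divided by $n'$. ∎

### Proof of Proposition 1

We use a version of Harris' theorem for odd functions. Its proof is the weighted-norm argument of Hairer & Mattingly (2011).

**Lemma 2.** *Consider a Markov chain $X_0,X_1,\dots$, possibly time-inhomogeneous, whose kernels commute with an involution $S$. Let $V\ge0$ be $S$-invariant and possibly time-dependent. Suppose that, for constants $\theta<1$ and $K,p>0$:*

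- *$\mathbb E[V(X_{k+1})\mid X_k]\le\theta V(X_k)+K$.*
- *If $V(X)\le4K/(1-\theta)$, the transitions from $X$ and $SX$ can be coupled to agree with probability at least $p$.*

*Then there is $\varrho=\varrho(\theta,K,p)<1$ such that $|\mathbb E[F(X_k)\mid X_0]|\le\varrho^k(1+V(X_0))$ whenever $|F|\le1$ and $F\circ S=-F$.*

*Proof.* Put $\omega=\min(1,p/(2K))$. Let $\mathcal K$ be one of the kernels, and let $F$ be odd with $|F|\le1+\omega V$. Then $\mathcal KF$ is odd, so $\mathcal KF(X)=\frac12(\mathcal KF(X)-\mathcal KF(SX))$.

Where $V\le4K/(1-\theta)$, the coupling gives
$$|\mathcal KF|\le1-p+\omega(\theta V+K)\le1-\omega K+\theta\omega V.$$
Elsewhere,
$$|\mathcal KF|\le1+\omega(\theta V+K)\le1-\omega K+\tfrac{1+\theta}2\,\omega V .$$
Take $\varrho=\max(1-\omega K,(1+\theta)/2)$ and iterate. ∎

Expand each square in the proposition using two independent examples. Since $\Psi_l$ is odd, the labels only contribute a factor $yy'$. It therefore suffices to fix $x,x'$ with $Q_1\in\mathcal Q$, and to bound the modulus of the expectations of
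$$\Phi_l=\big\langle\Psi_l(\delta_lh_{l-1}^\top/\sqrt m),\ \Psi_l(\delta'_lh_{l-1}'^\top/\sqrt m)\big\rangle\qquad\text{and}\qquad\operatorname{sign}(ff').$$
The excluded input pairs have probability at most $e^{-N/10}$. By Lemma 1, outside probability $CNe^{-cm}$, every $Q_k$ lies in $\mathcal Q$ and every layer is good. We prove the bound $C\sqrt m\,e^{-cN}$ up to these exceptions. This is enough when $N\le m\le e^{cN}$, after decreasing $c$.

**Upper layers and the output.** The sequence $(Q_k)$ is a Markov chain. Send it to an absorbing state when it leaves $\mathcal Q$. Let $S$ negate the off-diagonal entries and fix the absorbing state. Let $V=\sqrt m|\rho|$, with $V=0$ at the absorbing state. The kernels commute with $S$ because $\phi$ is odd.

The drift condition follows from Lemma 1, since $\rho$ is Lipschitz on $\mathcal Q$ and $\mathbb E\|Q_{k+1}-\bar Q\|\le C/\sqrt m$. The laws of $Z_k$ under $Q$ and $SQ$ are at KL divergence $2m\rho^2/(1-\rho^2)$. This is bounded when $V$ is, which gives the coupling.

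Negating $z'_{l-1}$ and the second example's later noise negates $h'_{l-1}$ and preserves $\delta'_l$. So $\mathbb E[\Phi_l\mid Q_{l-1}]$ is odd. Similarly, $\mathbb E[\operatorname{sign}(ff')\mid Q_N]$ is odd. Extend both by zero to the absorbing state. Lemma 2 gives the bound for the output and for $l>N/2$.

**Lower layers.** Condition on a forward pass in which all layers are good. Use the chain $(\delta_k,\delta_k')$, with $S$ negating the second vector. The kernels commute with $S$ by linearity, and $\Phi_l$ is an odd function of the state at layer $l$. In the notation of (4), set
$$V=\sqrt m|r|+C_1(|a|+|a'|).$$
By (i), $|a|,|a'|\le2\sqrt m$, so $V\le C\sqrt m$ always.

*Drift.* Consider the step from layer $k+1$ to layer $k$. Write $D,D',G,P$ for layer $k$, and $E,\Pi$ for layer $k+1$. The new values of $a$ and $r$ are
$$a_{\rm new}=\frac{G^\top Dw}{|Dw|},\qquad r_{\rm new}=\frac{w^\top DD'w'}{|Dw|\,|D'w'|}.$$
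Since $PE=E$, conditions (i)–(iii) give
$$\mathbb E|G^\top Dw|\le\theta\|D\|_F|a|+C\sqrt m,$$
$$\mathbb E|w^\top DD'w'|\le\theta|r|\,\|D\|_F\|D'\|_F+|a||a'|+|a|+|a'|+C\sqrt m .$$
For the second bound we used that $g^\top\Pi DD'\Pi g'$ has variance at most $2m$ and mean $r\operatorname{tr}(\Pi DD'\Pi)$, where $0\le\operatorname{tr}(\Pi DD'\Pi)\le\operatorname{tr}DD'$.

Bound the denominators by (5), with $\vartheta$ small. The exceptional event contributes $o(1)$ because $V\le C\sqrt m$. For some constant $\theta_1<1$ we obtain
$$\mathbb E|a_{\rm new}|\le\theta_1|a|+C,\qquad \mathbb E\sqrt m|r_{\rm new}|\le\theta_1\sqrt m|r|+C|a|+C .$$
The same bound holds for $a'$. With $C_1$ large, $V$ satisfies the drift condition for one step, and hence for two.

*Coupling in two steps.* Suppose $k\ge2$ and $V\le R$ for a constant $R$, on which constants may now depend. Starting from the flipped state replaces $(a',r)$ by $(-a',-r)$ and leaves the scalar factors in (4) unchanged.

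By (iii), there is a vector $\zeta$ with
$$P\zeta=0,\qquad G^\top D'\zeta=2G^\top D'Ea',\qquad|\zeta|\le C .$$
Let $(\tilde g,\tilde g')$ be the Gaussian pair of the flipped chain, which has correlation $-r$. The KL divergence of $(g,g'+\zeta)$ from $(\tilde g,\tilde g')$ is at most $C(mr^2+|\zeta|^2)\le C$. So we can make them equal with probability at least $c$.

On that event the flipped chain has $\tilde w=w$ and $\tilde w'=w'+e$, where $e=\zeta-2Ea'$. This vector satisfies $|e|\le C$ and $G^\top D'e=0$.

At the next step, the two chains apply $W_k^\top$ to $(Dw,D'w')$ and to $(Dw,D'(w'+e))$. In the decomposition (3) the deterministic parts agree, because $G^\top D'e=0$. The random parts are $\Pi_k$ times Gaussian matrices with $m$ independent rows, whose row covariances are the Gram matrices of the two pairs.

By (5), the drift bound and Markov's inequality, outside probability $o(1)$ the vectors $Dw,D'w'$ have lengths in $[c\sqrt m,C\sqrt m]$ and cosine of modulus at most $1/2$. Both Gram matrices are then at least $cmI$, and they differ by $O(\sqrt m)$. The KL divergence is thus $O(1/m)$ per row and $O(1)$ in total. A second coupling makes the states at layer $k-1$ equal, with overall probability at least $c$.

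Apply Lemma 2 to the two-step chain, starting at layer $N$ or $N-1$ according to parity. For $l\le N/2$ it makes at least $N/4-1$ transitions, which gives the bound. ∎

### Proof of Theorem 2

Enlarge $\mathcal I$ slightly at both ends, keeping it admissible. Write the resulting bound of Proposition 1 as $\alpha^4$, where $\alpha=e^{-c_1N}$. The constant $c$ in the theorem will be small compared with $c_1$.

Stack the $N$ transformed gradients of one example into a vector. It has length at most $\sqrt N$, and we call its mean $\mu(W)$. Call $W$ *flat* if $|\mu(W)|\le\alpha$ and $|1-2\,\mathrm{err}(W)|\le\alpha$. By Markov's inequality, Gaussian weights with gains in the enlarged interval fail to be flat with probability at most $(N+1)\alpha^2$.

Define a *modified run*, which omits the gradient term of (2) whenever the weights are not flat. It agrees with the true run up to the first non-flat time. So it suffices to bound, for each $t\le T$, the probability that its weights $W^t$ are not flat.

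Fix $t$ and put $t_0=\max(0,t-T_0)$. The *reference run* follows the modified run until time $t_0$ and omits the gradient term from then on.

**The reference run.** If $t_0=0$, stability says that $W^t$ is Gaussian with gains in $\mathcal I$. Otherwise $W^t$ is $(1-\gamma)^{T_0}W^{t_0}$ plus independent Gaussian weights, and $(1-\gamma)^{T_0}\le e^{-5N}$. The squared gains of the Gaussian part are within $\sigma_+^2e^{-10N}$ of those of the run with $\Psi_l=0$. Its gains therefore lie in the enlarged interval.

Stability also gives $\eta_l^t\tau\le\sigma_+$, so $\mathbb E\|W^{t_0}\|_F\le\sqrt N\sigma_+(m+T/\tau)\le e^N$. Dropping the term in $W^{t_0}$ thus changes the law by at most $Ce^{-4N}$ in total variation. In either case, the reference weights are non-flat with probability at most
$$p_0=(N+1)\alpha^2+Ce^{-4N}.$$

**Change of measure.** Condition on the past at a step where the weights are flat. The stacked bracket in (2) is $g+\tau\Xi$, where $g$ is the batch mean. Its likelihood ratio with respect to $\tau\Xi$ has second moment $\mathbb E\exp(\langle g,g'\rangle/\tau^2)$, where $g'$ is an independent copy of $g$. Hoeffding's lemma, applied to $g'$, bounds this by
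$$\mathbb E\exp\Big(\frac{\sqrt N\alpha}{\tau^2}+\frac{N|g|^2}{2n\tau^4}\Big).$$
We have $|g|^2/2\le\alpha^2+|g-\mu|^2$. By bounded differences, $\mathbb E e^{\nu|g-\mu|^2}\le e^{C\nu N/n}$ for $0\le\nu\le cn/N$. The hypothesis on $n\tau^2$ permits $\nu=N/(n\tau^4)$. So the logarithm of the second moment is at most
$$\frac{2\sqrt N\alpha}{\tau^2}+\frac{CN^2}{n^2\tau^4}\le\frac2{T_0}.$$
For $n=\infty$ this is immediate, since $g=\mu$. At a non-flat step the ratio is one.

By iterated conditioning, the likelihood ratio of the modified run to the reference run has second moment at most $e^2$. By Cauchy–Schwarz, the modified weights $W^t$ are non-flat with probability at most $e\sqrt{p_0}$. A union bound over $t\le T$ completes the proof. ∎

### Proof of Theorem 3

**(a)** The choice of $\tau$ gives $(1-\gamma)^2\sigma^2+\eta^2\tau^2=\sigma^2$, so the optimiser is stable. Also $1/\tau\le Cm^2$, and
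$$n\tau^2\ge\sigma^2m/\gamma\ge CN\sqrt{\lceil5N/\gamma\rceil}.$$
The inputs are spread, so Theorem 2 applies.

**(b)** Let $\mathcal J_l$ be the set of units $j$ for which $|B_{l,j}|$ exceeds the length of row $j$ of $A_l$. Put $\chi_l=-\operatorname{sign}(B_l)$, choosing either sign at zero entries. At the top layer, $\mathcal J_N$ contains every unit and $\chi_N=\sqrt m\,b$.

For $l<N$, the direction of $\beta_l$ is uniform on the sphere. With probability $1-o(1)$, at every layer only $O(m/N)$ of its coordinates are smaller than $\lambda_l/(N\sqrt m)$ in modulus. By (9), the sum of $|B_{l,j}+\beta_{l,j}|$ and the length of row $j$ of $A_l$ reaches that threshold for only $O(m/N)$ units. So $\mathcal J_l$ contains all but $O(m/N)$ units.

For $j\in\mathcal J_l$, coordinate $j$ of $\mathrm{SG}_l(h,y)$ has sign $-y\chi_{l,j}$ for every $|h|\le1$. Since $\phi'>0$, row normalisation removes $D_l$. Solving (2), row $j$ of $W_l^t$ is exactly
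$$\Omega_{l,j}^t+m^{3/2}\chi_{l,j}\,\nu_{l-1}^t,\qquad \nu_l^t=\sum_{k<t}\gamma(1-\gamma)^{t-1-k}\hat\mu_l^k,\qquad \hat\mu_l^k=\frac1n\sum_i\frac{y_ih_{l,i}}{|h_{l,i}|}.\tag{11}$$
Here $\hat\mu_l^k$ is computed on the batch of step $k$, with $0/0=0$. The matrix $\Omega_l^t$ is the result of running (2) with $\Psi_l=0$, so it is Gaussian with gain $\sigma$.

Call an example *regular* if $|\langle w^*,x\rangle|\ge1/(N\sqrt d)$ and $|\xi_l|\le2\sqrt m$ for all $l$. This has probability $1-O(1/N)$. At any given step and layer, each of the following fails with probability at most $Ce^{-cm}$:

- $\|\Omega_l^t\|\le3\sigma\sqrt m$.
- At least nine tenths of the batch is regular.
- $|\hat\mu_0^t-\mathbb E[yx]|\le m^{-2}$.

We may therefore assume that they hold for all $t\le e^{cN}$.

Let $t_1=\lceil3/\gamma\rceil$, so that $(1-\gamma)^{t_1}<1/20$. We prove by induction on $l$ that, at all such times $t\ge lt_1$, every regular example satisfies
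$$|yh_l-\chi_l/\sqrt m|\le1/5.\tag{12}$$

First we show that
$$\langle\nu_{l-1}^t,\,yh_{l-1}\rangle\ge1/m.\tag{13}$$
For $l=1$, we have $\mathbb E[yx]=\mathbb E|x_1|\,w^*$ with $\mathbb E|x_1|\ge c/\sqrt d$. The left side of (13) is then at least $\frac{19}{20}\big(c/(Nd)-m^{-2}\big)$, which exceeds $1/m$ because $m\ge d^2$.

For $l>1$, the induction hypothesis holds at time $t$ and at the previous $t_1$ steps. Two vectors within $1/5$ of the same unit vector have inner product above $1/2$, and all activations have length at most one. So each of those steps $k$ has
$$\langle\hat\mu^k_{l-1},yh_{l-1}\rangle\ge\tfrac9{10}\cdot\tfrac12-\tfrac1{10}>\tfrac14 .$$
These steps have total weight at least $19/20$ in (11), and earlier steps have total weight at most $1/20$. The left side of (13) is therefore at least $19/80-1/20>1/m$.

Now $|\Omega_l^th_{l-1}+s\xi_l|\le C\sqrt m$, so only $O(\sqrt m)$ coordinates of this vector exceed $m^{1/4}$ in modulus. For every other $j\in\mathcal J_l$, equations (11) and (13) give
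$$y\chi_{l,j}z_{l,j}\ge\sqrt m-m^{1/4}.$$
Hence $y\phi(z_{l,j})=\chi_{l,j}+o(1)$ for all but $o(m)$ units, uniformly in $l$, $t$ and the example. This proves (12).

At the top layer, (12) gives $yf=\langle b,yh_N\rangle\ge4/5$ for every regular example once $t\ge Nt_1$. Therefore $\mathrm{err}(W^t)\le C/N$. ∎
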